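\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\B}{\mathbb{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}

\title[Optimality conditions for subdiffusive semilinear PDEs]{A short proof of the Antil--Gal--Warma optimality conditions for subdiffusive semilinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Antil, Gal and Warma derived first order necessary conditions for the optimal control of $\partial_t^\gamma u+Au=f(u)+\B z$, $0<\gamma<1$. Here $A$ is positive and self-adjoint with compact resolvent, and $f$ and $f'$ are Lipschitz on bounded sets between suitable fractional power spaces of $A$. The cost is differentiable, the admissible set is convex, and the optimal state exists up to the final time. We give a short proof of their theorem, including the well-posedness and time regularity of the state on which it rests. One lemma on a Volterra equation handles the state, its increments and the adjoint state. The proof uses no derivative of the control-to-state map and no time regularity of the adjoint state, and their hypothesis on $f''$ is not needed.
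\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Most methods for optimization under a PDE constraint start from a formula that expresses the gradient of the cost through an adjoint state. For semilinear parabolic equations this formula is textbook material \cite{Tr}. A time derivative of fractional order makes it harder to justify, because the equation has memory and $\partial_tu$ is singular at the initial time. See \cite{JLZ} for a linear control problem of this kind, and \cite{GW} for the semilinear equation without control.

This paper is concerned with the state equation
\begin{equation}\label{state}
\partial_t^\gamma u+Au=f(u)+\B z,\qquad u(0)=u_0,
\end{equation}
where $\partial_t^\gamma$ is the Caputo derivative of order $\gamma\in(0,1)$ and $A$ is a strictly positive self-adjoint operator with compact resolvent. The operator $\B$ determines where the control $z$ acts. Two models to keep in mind are these.
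\begin{itemize}
\item \textbf{Allen--Cahn:} $f(u)=u-u^3$.
\item \textbf{Fisher--KPP:} $f(u)=u(1-u)$.
\end{itemize}

Antil, Gal and Warma \cite{AGW} study \eqref{state} in the spaces $V_\nu=D(A^{\nu/2})$. They fix $-1\le\beta\le0$ and $\beta\le\alpha<\beta+2$, and take $u_0\in V_{\beta+2}$ and $\B\in\cL(L^2(D),V_\beta)$, where $D$ is the control region. The superposition operator $f:V_\alpha\to V_\beta$ and its first two derivatives are Lipschitz on bounded sets, and the controls satisfy $\|\partial_tz(t)\|_{L^2(D)}\le Ct^{\rho-1}$ with $\rho>0$. Their main theorem \cite[Theorem 4.8]{AGW}\footnote{Statements of \cite{AGW} are numbered as in the arXiv version.} concerns a differentiable cost $J(u,z)$ whose partial derivatives are represented by functions of time. If $z_*$ is locally optimal in a convex set $Z_{ad}$, and its state $u_*$ exists on $[0,T]$, then
\[
\int_0^T\big(\B^*w+d_zJ(u_*,z_*),\,z-z_*\big)_{L^2(D)}\,dt\ge0\qquad\text{for all }z\in Z_{ad},
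\]
where $w$ solves a backward Riemann--Liouville problem with source $d_uJ(u_*,z_*)$.

The proof in \cite{AGW} constructs the state locally, continues it, and obtains its time derivative from difference quotients and the Denjoy--Young--Saks theorem. It then develops existence and time regularity for the linearized equation and for the adjoint equation. It differentiates the control-to-state map in a norm that contains $\partial_tu$, which requires $f''$, and it ends with a fractional integration by parts. We prove the same theorem, without the hypothesis on $f''$, as Theorem \ref{main}. The simplification comes from three points.

\begin{itemize}
\item \textbf{One estimate.} The state, the increment of the state and the adjoint state all solve a Volterra equation of one form. Two solutions of that equation satisfy the pointwise comparison \eqref{compare}.
\item \textbf{Delay instead of differentiation.} The solution operator is not a semigroup, but convolution commutes with delays. Applying \eqref{compare} to a solution and its delayed copy gives the time regularity directly. The same step gives the Lipschitz bound on the increment in the strong norm.
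\item \textbf{No linearized equation.} We pair the adjoint state with the true increment, by Fubini's theorem. The error is quadratic in the supremum norm, so no time derivative of the error or of the adjoint state is estimated.
\end{itemize}
Beyond standard analysis, the only result quoted is Pollard's theorem on the Mittag-Leffler function. No result of \cite{AGW} is used. The existence of minimizers and of global solutions \cite[Theorems 4.3 and 5.2]{AGW} are separate questions. The optimality conditions do not depend on them, and we do not treat them.

The devices combined here have earlier sources. Computing a gradient from an increment formula goes back to Rozonoer \cite{Ro}. Ito, Kunisch and Peichl \cite{IKP} use this idea to avoid differentiating the state in shape optimization, and exact increment formulas for evolution equations with $\gamma=1$ appear in \cite{CPSA}. Comparing a solution with its translate is a classical route to regularity \cite[Chapter 6, Theorem 1.6]{Pa}; see also \cite{CN} for Volterra equations. The iterated kernels are those of Henry \cite[Lemma 7.1.1]{He}, and the $L^2$ estimate by eigenfunctions is that of Sakamoto and Yamamoto \cite{SY}. Kojima \cite{Ko} truncates the nonlinearity as we do, for $f$ acting in a single Banach space, and obtains $\partial_tu$ from an auxiliary equation. Lin and Yong \cite{LY} write the adjoint problem as an integral equation for singular Volterra systems in $\R^n$. First and second order conditions for time-fractional diffusion with distributed $L^p$ controls are derived in \cite{TFD}. Our contribution is the reduction of the theorem of \cite{AGW}, in its own function spaces, to Lemma \ref{volterra}.

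Section \ref{s:frame} fixes the notation and treats the linear equation. Section \ref{s:forward} states the Volterra lemma and solves \eqref{state}. Section \ref{s:control} proves the optimality conditions. Section \ref{s:examples} contains examples and by-products that the main proof does not need. The Volterra lemma is proved in the Appendix.

\section{The functional framework}\label{s:frame}

All spaces are real. For $T>0$ and a Hilbert space $E$ we abbreviate $L^q(E)=L^q((0,T);E)$. Convolutions are taken over $(0,t)$, and $\lesssim$ denotes inequality up to a constant. The kernels $g_a(t)=t^{a-1}/\Gamma(a)$, $a>0$, satisfy $g_a*g_b=g_{a+b}$ and $g_1=1$.

\begin{definition}[\textbf{Fractional derivatives}]
Let $0<\gamma<1$ and $I_{t,T}^{1-\gamma}v(t)=\int_t^Tg_{1-\gamma}(s-t)v(s)\,ds$. The left and right Riemann--Liouville derivatives and the Caputo derivative are
\[
D_t^\gamma v=\frac{d}{dt}(g_{1-\gamma}*v),\qquad
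\partial_{t,T}^\gamma v=-\frac{d}{dt}I_{t,T}^{1-\gamma}v,\qquad
\partial_t^\gamma u=D_t^\gamma(u-u(0)),
\]
whenever the function being differentiated is absolutely continuous.
\end{definition}

If $u\in W^{1,1}((0,T);E)$, then $u-u(0)=1*\partial_tu$. In that case $\partial_t^\gamma u$ equals the strong Caputo derivative $g_{1-\gamma}*\partial_tu$.

For $0<a\le1$, let $Y_a(E)$ be the space of functions $v:[0,T]\to E$ for which
\[
\|v\|_{Y_a(E)}=\sup_t\|v(t)\|_E+\sup_{s<t}\frac{\|v(t)-v(s)\|_E}{t^a-s^a}<\infty .
\]
An absolutely continuous function with values in a Hilbert space is differentiable almost everywhere and is the integral of its derivative \cite[Appendice]{Br}. Hence $Y_a(E)$ consists of the $v\in W^{1,1}((0,T);E)$ with $\|\partial_tv(t)\|_E\lesssim t^{a-1}$. These are the state and control spaces of \cite{AGW}, with equivalent norms. Note that $Y_a(E)\hookrightarrow Y_b(E)$ for $b\le a$.

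\begin{enumerate}
\item[(HA)] $A$ is a strictly positive self-adjoint operator with compact resolvent in a Hilbert space $H$, for instance $H=L^2(\Omega)$.
\end{enumerate}
Let $(\varphi_n)$ be an orthonormal basis with $A\varphi_n=\lambda_n\varphi_n$. For $\nu\in\R$, the space $V_\nu$ consists of the series $v=\sum v_n\varphi_n$ with $|v|_\nu^2=\sum\lambda_n^\nu v_n^2<\infty$. The bracket $\langle v,y\rangle=\sum v_ny_n$ puts $V_\nu$ and $V_{-\nu}$ in duality.

With the Mittag-Leffler functions $E_{a,b}(x)=\sum_{j\ge0}x^j/\Gamma(aj+b)$, set
\[
p_n(t)=t^{\gamma-1}E_{\gamma,\gamma}(-\lambda_nt^\gamma)=\sum_{j\ge0}(-\lambda_n)^jg_{(j+1)\gamma}(t).
\]
Let $P_\gamma(t)$ and $S_\gamma(t)$ multiply the $n$-th coefficient by $p_n(t)$ and by $E_{\gamma,1}(-\lambda_nt^\gamma)$, respectively, and define
\[
K\phi(t)=\int_0^tP_\gamma(t-s)\phi(s)\,ds,\qquad K^*\phi(t)=\int_t^TP_\gamma(s-t)\phi(s)\,ds .
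\]
The reflection $t\mapsto T-t$ exchanges $K$ with $K^*$, and $D_t^\gamma$ with $\partial_{t,T}^\gamma$.

Termwise convolution gives $g_{1-\gamma}*p_n=E_{\gamma,1}(-\lambda_nt^\gamma)=1-\lambda_n(1*p_n)$, so that
\begin{equation}\label{kernel}
(g_{1-\gamma}+\lambda_n)*p_n=1 .
\end{equation}
Pollard's theorem \cite{Po} states that $x\mapsto E_{\gamma,1}(-x)$ is completely monotone on $[0,\infty)$, that is, its $j$-th derivative has the sign $(-1)^j$ for all $j\ge0$. Since $E_{\gamma,\gamma}=\gamma E_{\gamma,1}'$, each $p_n$ is nonnegative and nonincreasing. Therefore
\begin{equation}\label{bounds}
\lambda_n\|p_n\|_{L^1(0,T)}\le1,\qquad p_n(t)\le\frac{t^{\gamma-1}}{1+\lambda_nt^\gamma}.
\end{equation}
For the first bound, drop $g_{1-\gamma}$ in \eqref{kernel}. For the second, replace $p_n(t-s)$ by $p_n(t)$ in that convolution and use $\Gamma(2-\gamma)\le1$; compare \cite{VZ}. The multipliers of $S_\gamma(t)$ are continuous in $t$ and lie in $[0,1]$. Thus, for $u_0\in V_\nu$,
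\begin{equation}\label{SK}
S_\gamma(\cdot)u_0=u_0-K(Au_0)\in C([0,T];V_\nu).
\end{equation}

\begin{proposition}\label{linear}
Assume (HA). Let $\nu\in\R$ and $0\le\alpha-\beta<2$, and put
\begin{equation}\label{theta}
\theta=\frac{\gamma}{2}(2-\alpha+\beta)\in(0,1),\qquad k(t)=t^{\theta-1}.
\end{equation}
\begin{enumerate}
\item[(i)] If $\phi\in L^q(V_\beta)$, $1\le q\le\infty$, then $|K\phi|_\alpha\le k*|\phi|_\beta$, and so $K\phi\in L^q(V_\alpha)$. If $q>1/\theta$, then $K\phi\in C([0,T];V_\alpha)$ and $K\phi(0)=0$.
\item[(ii)] For $v,\phi\in L^1(V_\nu)$, we have $v=K\phi$ if and only if $D_t^\gamma v+Av=\phi$ and $(g_{1-\gamma}*v)(0)=0$ in $V_{\nu-2}$.
\item[(iii)] $K$ and $K^*$ are bounded from $L^2(V_\nu)$ to $L^2(V_{\nu+2})$. For $\phi\in L^2(V_\nu)$ and $\chi\in L^2(V_{-\nu-2})$,
\begin{equation}\label{duality}
\int_0^T\langle\chi,K\phi\rangle\,dt=\int_0^T\langle\phi,K^*\chi\rangle\,dt .
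\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $\mu=(\alpha-\beta)/2\in[0,1)$. By \eqref{bounds} and $x^\mu\le1+x$ we have $\lambda_n^\mu p_n(t)\le k(t)$, that is, $\|P_\gamma(t)\|_{\cL(V_\beta,V_\alpha)}\le k(t)$. This gives the estimate. For the continuity we may assume $1/\theta<q<\infty$, so that $k\in L^{q'}(0,T)$. Extend $\phi$ by zero. Then
\[
|K\phi(t)-K\phi(s)|_\alpha\le\|k\|_{L^{q'}(0,T)}\|\phi(t-\cdot)-\phi(s-\cdot)\|_{L^q(V_\beta)},
\]
and translations are continuous in $L^q$.

(ii) In integrated form, the initial value problem says that $(g_{1-\gamma}+\lambda_n)*v_n=1*\phi_n$ for all $n$. By \eqref{kernel}, $v_n=p_n*\phi_n$ satisfies this. Conversely, convolving with $p_n$ gives $1*v_n=1*p_n*\phi_n$, whence $v_n=p_n*\phi_n$.

(iii) Young's inequality and \eqref{bounds} give $\|\lambda_np_n*\phi_n\|_{L^2(0,T)}\le\|\phi_n\|_{L^2(0,T)}$. Square, multiply by $\lambda_n^\nu$ and sum. The bound for $K^*$ follows by reflection. For a single coefficient, \eqref{duality} is Fubini's theorem, and the Cauchy--Schwarz inequality allows us to sum over $n$.
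\end{proof}

\section{Well-posedness of the forward problem}\label{s:forward}

Let $U$ be a Hilbert space; in the applications $U=L^2(D)$. We make two assumptions on the data.
\begin{enumerate}
\item[(H1)] $-1\le\beta\le0$, $\beta\le\alpha<\beta+2$ and $\B\in\cL(U,V_\beta)$.\footnote{In \cite{AGW} the range of $\B$ has its own index $\widetilde\alpha$, which is set equal to $\beta\in[-1,0]$ before Theorem 3.6 there and for the control problem.}
\item[(H2)] $f:V_\alpha\to V_\beta$ is Lipschitz on bounded sets.
\end{enumerate}
From now on $\theta$ and $k$ are given by \eqref{theta}.

\begin{definition}
Let $u_0\in V_\alpha$ and $z\in L^q(U)$ with $q>1/\theta$. A mild solution of \eqref{state} on $[0,T]$ is a function $u\in C([0,T];V_\alpha)$ such that $u=S_\gamma(\cdot)u_0+K(f(u)+\B z)$.
\end{definition}

By \eqref{SK} this identity can be written as
\begin{equation}\label{mild}
u-u_0=K\big(f(u)+\B z-Au_0\big).
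\end{equation}
By Proposition \ref{linear}(ii) it says precisely that \eqref{state} holds in $V_{\alpha-2}$.

Every equation that we have to solve will be put in the form
\begin{equation}\label{V}
v=K\big(N(\cdot,v)+\phi\big).
\end{equation}
The following lemma is proved in the Appendix.

\begin{lemma}[\textbf{Volterra lemma}]\label{volterra}
Assume (HA) and $0\le\alpha-\beta<2$. Let $N:[0,T]\times V_\alpha\to V_\beta$ be continuous, with $N(t,0)=0$ and $|N(t,x)-N(t,y)|_\beta\le L|x-y|_\alpha$.
\begin{enumerate}
\item[(i)] For $\phi\in L^q(V_\beta)$, $1\le q\le\infty$, equation \eqref{V} has exactly one solution $v\in L^q(V_\alpha)$. It is continuous, with $v(0)=0$, if $q>1/\theta$. If $\tilde v$ is the solution for $\tilde\phi\in L^q(V_\beta)$, then
\begin{equation}\label{compare}
|v-\tilde v|_\alpha\le C\,k*|\phi-\tilde\phi|_\beta .
\end{equation}
\item[(ii)] Suppose also that, for some $a\in(0,1]$, we have $\phi\in Y_a(V_\beta)$ and
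\begin{equation}\label{Ntime}
|N(t,x)-N(s,x)|_\beta\le L|x|_\alpha(t^a-s^a)\qquad(s<t,\ x\in V_\alpha).
\end{equation}
Then $\|v\|_{Y_\theta(V_\alpha)}\le C\|\phi\|_{Y_a(V_\beta)}$.
\end{enumerate}
The constants depend only on $L,\theta,T$ and, in (ii), on $a$.
\end{lemma}

Let $\pi_R$ be the nearest point projection of $V_\alpha$ onto the ball $\{|x|_\alpha\le R\}$. It is $1$-Lipschitz, so $f_R=f\circ\pi_R$ is globally Lipschitz under (H2).

\begin{theorem}\label{forward}
Assume (HA), (H1) and (H2).
\begin{enumerate}
\item[(i)] Let $u_0\in V_\alpha$ and $z\in L^q_{\mathrm{loc}}([0,\infty);U)$ with $q>1/\theta$. Then \eqref{state} has a unique mild solution on a maximal interval $[0,T_{\max})$. If $T_{\max}<\infty$, then $\limsup_{t\uparrow T_{\max}}|u(t)|_\alpha=\infty$.
\item[(ii)] Let $T<T_{\max}$, and suppose also that $u_0\in V_{\beta+2}$ and $z\in Y_\rho(U)$ for some $\rho\in(0,1]$. Then $u\in Y_\theta(V_\alpha)\cap L^2(V_{\beta+2})$. For $1\le\sigma<1/(1-\theta)$ we have $\partial_tu,\partial_t^\gamma u\in L^\sigma(V_\alpha)$ and $u\in L^\sigma(V_{\beta+2})$. Equation \eqref{state} holds in $V_\beta$ almost everywhere, with the strong Caputo derivative.
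\end{enumerate}
\end{theorem}

\begin{proof}
(i) Replace $f$ by $f_R$, with $R>|u_0|_\alpha$. For $v=u-S_\gamma(\cdot)u_0$ the mild equation is \eqref{V}, with
\[
N(t,x)=f_R(S_\gamma(t)u_0+x)-f_R(S_\gamma(t)u_0),\qquad\phi=f_R(S_\gamma(\cdot)u_0)+\B z .
\]
So the truncated problem has a unique mild solution $u_R$ on every $[0,T]$, and hence on $[0,\infty)$. A mild solution of \eqref{state} on a compact interval equals $u_R$ for all large $R$, which proves uniqueness. Conversely, $u_R$ solves \eqref{state} up to the first time $T_R\in(0,\infty]$ at which $|u_R|_\alpha=R$. These solutions fit together on $[0,T_{\max})$, where $T_{\max}=\sup_RT_R$. If $T_{\max}<\infty$, then every $T_R$ is finite and $u$ is unbounded.

(ii) Take $R>\max_{[0,T]}|u|_\alpha$. By \eqref{mild}, $v=u-u_0$ solves \eqref{V} with
\[
N(t,x)=f_R(u_0+x)-f(u_0),\qquad\phi=f(u_0)-Au_0+\B z\in Y_\rho(V_\beta).
\]
Since $N$ does not depend on $t$, Lemma \ref{volterra}(ii) gives $u\in Y_\theta(V_\alpha)$. Proposition \ref{linear}(iii) and \eqref{mild} give $u\in L^2(V_{\beta+2})$. As $|\partial_tu|_\alpha\lesssim t^{\theta-1}$, both $\partial_tu$ and $\partial_t^\gamma u=g_{1-\gamma}*\partial_tu$ lie in $L^\sigma(V_\alpha)$. The equation then shows that $Au\in L^\sigma(V_\beta)$.
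\end{proof}

\section{The control problem and its optimality conditions}\label{s:control}

Fix $T>0$, $\rho\in(0,1]$ and $u_0\in V_{\beta+2}$. The spaces of controls and of states are
\[
Z=Y_\rho(U),\qquad X=Y_\theta(V_\alpha)\cap L^2(V_{\beta+2}),
\]
where $X$ carries the sum of the two norms. Let $\cU$ be the set of $z\in Z$ whose mild solution $\cS(z)$ exists on $[0,T]$. Theorem \ref{forward} shows that $\cS$ maps $\cU$ into $X$. Given a cost $J$ and a convex set $Z_{ad}\subset Z$, the problem is
\begin{equation}\label{problem}
\min_{z\in Z_{ad}\cap\,\cU}\cJ(z),\qquad\cJ(z)=J(\cS(z),z).
\end{equation}
Since $\beta\ge-1$, we have $V_{\beta+2}\hookrightarrow V_{-\beta}$, so $V_\beta$ can be paired with $V_{\beta+2}$. We need one derivative of $f$.

\begin{enumerate}
\item[(H3)] There is a map $f':V_\alpha\to\cL(V_\alpha,V_\beta)$, Lipschitz on bounded sets, such that for all $u\in V_\alpha$,
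\begin{align}
f(u+x)-f(u)&=\int_0^1f'(u+\xi x)x\,d\xi&&(x\in V_\alpha),\label{ftc}\\
\langle f'(u)x,y\rangle&=\langle f'(u)y,x\rangle&&(x,y\in V_{\beta+2}).\label{sym}
\end{align}
\end{enumerate}
This is hypothesis (H4) of \cite{AGW} in operator form. There $f$ is a scalar function and $f'(u)$ is multiplication by $f'\circ u$. Thus \eqref{ftc} is the fundamental theorem of calculus, and both sides of \eqref{sym} are $\int_\Omega f'(u)xy$. The two identities are used in this form in the proofs of \cite[Lemmas 4.5 and 4.7]{AGW}.

\begin{lemma}[\textbf{Increment of the state}]\label{increment}
Assume (HA) and (H1)--(H3), and let $z\in\cU$. For all sufficiently small $h\in Z$ we have $z+h\in\cU$ and $\|\cS(z+h)-\cS(z)\|_X\lesssim\|h\|_Z$.
\end{lemma}

\begin{proof}
Put $u=\cS(z)$ and
\[
N(t,x)=f(u(t)+\pi_1x)-f(u(t))=\int_0^1f'(u(t)+\xi\pi_1x)\,\pi_1x\,d\xi .
\]
The first expression shows that $N$ is uniformly Lipschitz in $x$. The second gives $|N(t,x)-N(s,x)|_\beta\lesssim|x|_\alpha|u(t)-u(s)|_\alpha$. Since $u\in Y_\theta(V_\alpha)$, condition \eqref{Ntime} holds with $a=\min\{\rho,\theta\}$. By Lemma \ref{volterra}, the solution of \eqref{V} with $\phi=\B h$ satisfies $\|v\|_{Y_\theta(V_\alpha)}\lesssim\|h\|_Z$. For small $h$ we therefore have $\pi_1v=v$, that is,
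\begin{equation}\label{inc}
v=K\big(f(u+v)-f(u)+\B h\big).
\end{equation}
Hence $u+v=\cS(z+h)$. The bound in $L^2(V_{\beta+2})$ follows from \eqref{inc} and Proposition \ref{linear}(iii).
\end{proof}

Now fix $z_*\in\cU$ and write $u_*=\cS(z_*)$. The adjoint problem is
\begin{equation}\label{adjoint}
\partial_{t,T}^\gamma w+Aw=f'(u_*)w+\psi\quad\text{in }(0,T),\qquad(I_{t,T}^{1-\gamma}w)(T)=0 .
\end{equation}

\begin{proposition}[\textbf{Adjoint state}]\label{adjprop}
Assume (HA) and (H1)--(H3), and let $\psi\in L^2(V_\beta)$. Then \eqref{adjoint} has exactly one solution $w\in L^2(V_\alpha)$. It satisfies $w\in L^2(V_{\beta+2})$, $\partial_{t,T}^\gamma w\in L^2(V_\beta)$ and
\begin{equation}\label{adjmild}
w=K^*\big(f'(u_*)w+\psi\big).
\end{equation}
\end{proposition}

\begin{proof}
By Proposition \ref{linear}(ii) and reflection, \eqref{adjoint} is equivalent to \eqref{adjmild}. The reflection of \eqref{adjmild} is \eqref{V} with $N(t,x)=f'(u_*(T-t))x$, so Lemma \ref{volterra}(i) applies. The regularity follows from Proposition \ref{linear}(iii) and the equation.
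\end{proof}

The last assumption concerns the cost.
\begin{enumerate}
\item[(H4)] $J:X\times Z\to\R$ is Fr\'echet differentiable at $(u_*,z_*)$, and its partial derivatives there are given by functions $\psi=d_uJ\in L^2(V_\beta)$ and $\ell=d_zJ\in L^1(U)$. That is,\footnote{If $J$ is only defined for controls in $Z_{ad}$, restrict $h$ to $Z_{ad}-z_*$ here and in Theorem \ref{main}. The proof is unchanged.}
\[
J(u_*+v,z_*+h)-J(u_*,z_*)=\int_0^T\big[\langle\psi,v\rangle+(\ell,h)_U\big]dt+o(\|v\|_X+\|h\|_Z).
\]
\end{enumerate}

\begin{theorem}[\textbf{First order necessary conditions}]\label{main}
Assume (HA) and (H1)--(H4), with $u_0\in V_{\beta+2}$ and $z_*\in\cU$. Let $w$ solve \eqref{adjoint} with $\psi=d_uJ(u_*,z_*)$. Then $\cJ$ is Fr\'echet differentiable at $z_*$, and
\begin{equation}\label{gradient}
d\cJ(z_*)h=\int_0^T\big(\B^*w+d_zJ(u_*,z_*),\,h\big)_U\,dt\qquad(h\in Z).
\end{equation}
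If $Z_{ad}$ is convex and $z_*$ is a local minimizer of \eqref{problem} in the norm of $Z$, then
\begin{equation}\label{VI}
\int_0^T\big(\B^*w+d_zJ(u_*,z_*),\,z-z_*\big)_U\,dt\ge0\qquad\text{for all }z\in Z_{ad}.
\end{equation}
\end{theorem}

\begin{proof}
For small $h\in Z$, put $v=\cS(z_*+h)-u_*$ and $r=f(u_*+v)-f(u_*)-f'(u_*)v$. By Lemma \ref{increment} and (H3),
\[
\|v\|_X\lesssim\|h\|_Z,\qquad|r(t)|_\beta\lesssim|v(t)|_\alpha^2\lesssim\|h\|_Z^2 .
\]
Equations \eqref{inc} and \eqref{adjmild} read
\[
v=K\big(f'(u_*)v+r+\B h\big),\qquad w=K^*\big(f'(u_*)w+\psi\big).
\]
Both arguments lie in $L^2(V_\beta)\subset L^2(V_{-\beta-2})$, so \eqref{duality} with $\nu=\beta$ gives
\[
\int_0^T\langle f'(u_*)w+\psi,v\rangle\,dt=\int_0^T\langle f'(u_*)v+r+\B h,w\rangle\,dt .
\]
Since $v,w\in L^2(V_{\beta+2})$, the terms containing $f'(u_*)$ cancel by \eqref{sym}. What remains is
\[
\int_0^T\langle\psi,v\rangle\,dt=\int_0^T(\B^*w,h)_U\,dt+O(\|h\|_Z^2).
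\]
Substituting this in (H4) proves \eqref{gradient}. Finally, let $z\in Z_{ad}$. For small $\varepsilon>0$ the control $z_*+\varepsilon(z-z_*)$ lies in $Z_{ad}\cap\cU$, and its cost is at least $\cJ(z_*)$. Hence $d\cJ(z_*)(z-z_*)\ge0$, which is \eqref{VI}.
\end{proof}

\begin{remark}
Theorem \ref{main} contains \cite[Theorem 4.8]{AGW} for the whole range of parameters, including the endpoint $\beta=-1$. The spaces $Z_{\rho,\infty}$ and $Y_{\theta,\alpha}$ of that paper are $Z$ and $Y_\theta(V_\alpha)$. Its cost is a sum $J_1(u)+J_2(z)$ of continuously differentiable terms, and $J_1$ is defined on a space into which $Y_\theta(V_\alpha)$, and hence $X$, embeds. The derivatives act through the same integrals as in (H4), with $d_uJ$ in a space $Y_a(V_\beta)\subset L^2(V_\beta)$; see \cite[Lemma 4.7]{AGW} and the paragraph before it. So our (H4) holds. Their hypothesis (H4bis) on $f''$ has not been used.
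\end{remark}

\section{Examples and further control settings}\label{s:examples}

Unless stated otherwise, (HA) and (H1)--(H3) hold in this section, and $u_0\in V_{\beta+2}$.

\subsection{Tracking functionals}
Let $E$ be a Hilbert space, $M\in\cL(V_{-\beta},E)$, $y_d\in L^2(E)$ and $\zeta\ge0$. The cost
\[
J(u,z)=\frac12\|Mu-y_d\|_{L^2(E)}^2+\frac\zeta2\|z\|_{L^2(U)}^2
\]
satisfies (H4) with $\psi=M^*(Mu_*-y_d)$ and $\ell=\zeta z_*$, because $X\hookrightarrow L^2(V_{-\beta})$. For distributed control, $H=U=L^2(\Omega)$ and $\B=I$, and the gradient is $w+\zeta z_*$. For dynamic Wentzell boundary conditions, $H=L^2(\Omega)\times L^2(\partial\Omega)$ and $\B z=(0,z)$, and the gradient is $w|_{\partial\Omega}+\zeta z_*$. These are the expressions in \cite[Theorems 6.5 and 6.7]{AGW}. Here the target need only be square integrable in time.

\subsection{Controls with no time derivative}
The bound on $\partial_tz$ is regarded as indispensable in the introduction of \cite{AGW}. In our proof it serves only to admit costs that depend on the time regularity of $u$ or $z$.

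\begin{corollary}
Let $2\le q\le\infty$ and $q>1/\theta$. Lemma \ref{increment} and Theorem \ref{main} remain true for
\[
Z=L^q(U),\qquad X=C([0,T];V_\alpha)\cap L^2(V_{\beta+2}),
\]
provided that (H4) holds for these spaces, with $\ell\in L^{q'}(U)$.
\end{corollary}

\begin{proof}
Since $q\ge2$, the states lie in $X$ by \eqref{mild} and Proposition \ref{linear}(iii). In the proof of Lemma \ref{increment}, use \eqref{compare} with $\tilde\phi=0$ in place of Lemma \ref{volterra}(ii). H\"older's inequality gives $\sup_t|v(t)|_\alpha\lesssim\|h\|_{L^q(U)}$. Nothing else changes.
\end{proof}

\subsection{Nonlocal nonlinearities}
The Burgers term in \cite[Example 6.3]{AGW} is not a superposition operator, and it need not satisfy \eqref{sym}. Without \eqref{sym}, Theorem \ref{main} holds with $w\in L^2(V_{-\beta})$, once $f'(u_*)$ is replaced in \eqref{adjoint} by its transpose $f'(u_*)^*\in\cL(V_{-\beta},V_{-\alpha})$.

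Indeed, apply Lemma \ref{volterra}(i), reflected in time, with $(-\beta,-\alpha)$ in place of $(\alpha,\beta)$. It gives a unique $y\in L^2(V_{-\beta})$ with $y=K^*\big(f'(u_*)^*(y+K^*\psi)\big)$, and $w=y+K^*\psi$ is the adjoint state. Formula \eqref{duality} still applies because $V_{-\alpha}\subset V_{-\beta-2}$. The cancellation in the proof of Theorem \ref{main} is now the definition of the transpose.

\subsection{The derivative of the control-to-state map}
The differentiability of $\cS$ \cite[Lemma 4.5(i)]{AGW} was not needed, but it also follows from Lemma \ref{volterra}. Suppose, as in that lemma, that $f:V_\alpha\to V_\beta$ has a second derivative which is Lipschitz on bounded sets. Lemma \ref{volterra}, with $N(t,x)=f'(u_*(t))x$, shows that the equation $\eta=K(f'(u_*)\eta+\B h)$ defines a bounded linear map $h\mapsto\eta$ from $Z$ to $Y_\theta(V_\alpha)$. With $v$ and $r$ as in the proof of Theorem \ref{main},
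\[
v-\eta=K\big(f'(u_*)(v-\eta)+r\big),\qquad r=\int_0^1(1-\xi)f''(u_*+\xi v)[v,v]\,d\xi .
\]
Each of the three factors in the integrand is bounded and Lipschitz as a function of $t^\theta$, so $\|r\|_{Y_\theta(V_\beta)}\lesssim\|v\|_{Y_\theta(V_\alpha)}^2$. Lemma \ref{volterra}(ii) now yields $\|v-\eta\|_{Y_\theta(V_\alpha)}\lesssim\|h\|_Z^2$. Thus $\cS:\cU\to Y_\theta(V_\alpha)$ is Fr\'echet differentiable, with $d\cS(z_*)h=\eta$.

\section{Appendix}

\begin{proof}[\textbf{Proof of Lemma \ref{volterra}}]
(i) The convolution powers of $k$ are $k^{*n}=\Gamma(\theta)^ng_{n\theta}$. Hence
\begin{equation}\label{series}
\sum_{n\ge1}L^{n-1}k^{*n}(t)=\Gamma(\theta)E_{\theta,\theta}\big(L\Gamma(\theta)t^\theta\big)\,k(t)\le Ck(t)\qquad(0<t\le T),
\end{equation}
and in particular $L^n\|k^{*n}\|_{L^1(0,T)}\to0$. By Proposition \ref{linear}(i), the map $\Psi v=K(N(\cdot,v)+\phi)$ sends $L^q(V_\alpha)$ into itself, and
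\[
|\Psi^nv_1-\Psi^nv_2|_\alpha\le L^nk^{*n}*|v_1-v_2|_\alpha .
\]
So some power of $\Psi$ is a contraction, and $\Psi$ has exactly one fixed point. Its continuity for $q>1/\theta$ also follows from Proposition \ref{linear}(i).

The function $e=|v-\tilde v|_\alpha$ satisfies $e\le k*|\phi-\tilde\phi|_\beta+Lk*e$. By iteration,
\[
e\le\sum_{j=1}^nL^{j-1}k^{*j}*|\phi-\tilde\phi|_\beta+L^nk^{*n}*e .
\]
The last term tends to zero in $L^1(0,T)$, so \eqref{series} gives \eqref{compare} almost everywhere. If $q>1/\theta$, both sides of \eqref{compare} are continuous, and it holds at every $t$.

(ii) Put $m=\|\phi\|_{Y_a(V_\beta)}$. Comparison with the zero solution gives $\sup_t|v(t)|_\alpha\lesssim m$. For $0<\delta\le T$, define the delay $\tau$ by $\tau y(t)=y(t-\delta)$ for $t\ge\delta$ and $\tau y(t)=0$ for $t<\delta$. It commutes with convolution. Therefore $\tau v$ solves \eqref{V} with the source
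\[
\tilde\phi=\tau\phi+\tau\big(N(\cdot,v)\big)-N(\cdot,\tau v).
\]
For $t<\delta$ we have $\tilde\phi(t)=0$, so $|\phi(t)-\tilde\phi(t)|_\beta\le m$. For $t\ge\delta$ and $s=t-\delta$, condition \eqref{Ntime} gives
\[
|\phi(t)-\tilde\phi(t)|_\beta\le|\phi(t)-\phi(s)|_\beta+|N(t,v(s))-N(s,v(s))|_\beta\lesssim m(t^a-s^a).
\]
With $\omega(t)=1+t^a$, the two cases combine to $|\phi-\tilde\phi|_\beta\lesssim m(\omega-\tau\omega)$. Now \eqref{compare} yields
\[
|v-\tau v|_\alpha\lesssim m\big(k*\omega-\tau(k*\omega)\big),
\]
with a constant independent of $\delta$. The function $k*\omega$ is a linear combination of $t^\theta$ and $t^{\theta+a}$, so its derivative is at most $Ct^{\theta-1}$ on $(0,T]$. As $\delta$ is arbitrary, we obtain $|v(t)-v(s)|_\alpha\lesssim m(t^\theta-s^\theta)$ for all $0\le s<t\le T$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AGW} H. Antil, C. G. Gal and M. Warma, \emph{A unified framework for optimal control of fractional in time subdiffusive semilinear PDEs}, arXiv:2110.03065 (2021).

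\bibitem{Br} H. Br\'ezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem{CPSA} R. Chertovskih, N. Pogodaev, M. Staritsyn and A. P. Aguiar, \emph{Exact cost-increment formula for optimal control of semilinear evolution equations}, arXiv:2603.16383 (2026).

\bibitem{CN} M. G. Crandall and J. A. Nohel, \emph{An abstract functional differential equation and a related nonlinear Volterra equation}, Israel J. Math. 29 (1978), 313--328.

\bibitem{GW} C. G. Gal and M. Warma, \emph{Fractional-in-Time Semilinear Parabolic Equations and Applications}, Springer, 2020.

\bibitem{He} D. Henry, \emph{Geometric Theory of Semilinear Parabolic Equations}, Lecture Notes in Math. 840, Springer, 1981.

\bibitem{IKP} K. Ito, K. Kunisch and G. H. Peichl, \emph{Variational approach to shape derivatives}, ESAIM Control Optim. Calc. Var. 14 (2008), 517--539.

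\bibitem{JLZ} B. Jin, B. Li and Z. Zhou, \emph{Pointwise-in-time error estimates for an optimal control problem with subdiffusion constraint}, IMA J. Numer. Anal. 40 (2020), 377--404.

\bibitem{Ko} M. Kojima, \emph{The existence and regularity theory for abstract semilinear time-fractional evolution equations}, arXiv:2106.00362 (2021).

\bibitem{LY} P. Lin and J. Yong, \emph{Controlled singular Volterra integral equations and Pontryagin maximum principle}, arXiv:1712.05911 (2017).

\bibitem{TFD} \emph{Optimal control problems governed by time-fractional diffusion equations with control constraint}, preprint, arXiv:2210.16818 (2022).

\bibitem{Pa} A. Pazy, \emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}, Springer, 1983.

\bibitem{Po} H. Pollard, \emph{The completely monotonic character of the Mittag-Leffler function $E_a(-x)$}, Bull. Amer. Math. Soc. 54 (1948), 1115--1116.

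\bibitem{Ro} L. I. Rozonoer, \emph{L. S. Pontryagin's maximum principle in the theory of optimum systems, I}, Automat. Remote Control 20 (1959), 1288--1302.

\bibitem{SY} K. Sakamoto and M. Yamamoto, \emph{Initial value/boundary value problems for fractional diffusion-wave equations and applications to some inverse problems}, J. Math. Anal. Appl. 382 (2011), 426--447.

\bibitem{Tr} F. Tr\"oltzsch, \emph{Optimal Control of Partial Differential Equations}, Amer. Math. Soc., 2010.

\bibitem{VZ} V. Vergara and R. Zacher, \emph{Optimal decay estimates for time-fractional and other nonlocal subdiffusion equations via energy methods}, SIAM J. Math. Anal. 47 (2015), 210--239.

\end{thebibliography}

\end{document}
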